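# A short proof of the Δ-convergence of one step proximal point schemes in complete CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a finite or countable family of monotone vector fields on a closed convex subset of a complete CAT(0) space, which satisfy the surjectivity condition and have a common zero. Salisu, Kumam and Sriwongsa proved that iterated convex combinations of the identity and the resolvents Δ-converge to a common zero, provided each weight has a positive lower limit. We give a short self-contained proof, based on one inequality that follows from a single application of the law of cosines. The proof does not use single-valuedness or nonexpansiveness of resolvents, a demiclosedness theorem, or the existence of Δ-convergent subsequences. It needs no lower bound on the weight of the identity.

**Keywords:** asymptotic center; CAT(0) space; Δ-convergence; monotone vector field; proximal point algorithm; resolvent

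**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Let $H$ be a real Hilbert space and let $A:H\to 2^H$ be a maximal monotone operator. Convex minimization problems, saddle point problems and variational inequalities all lead to the search for a point

$$w\in H\quad\text{with}\quad 0\in Aw. \tag{1.1}$$

The proximal point algorithm of Martinet [14] and Rockafellar [16] iterates the resolvent $(I+\mu A)^{-1}$, and it converges weakly to a solution of (1.1) whenever there is one.

Khatibzadeh and Ranjbar [11] carried this method to CAT(0) spaces by means of a dual space. In 2021, Chaipunya, Kohsaka and Kumam [7] defined monotone vector fields through tangent spaces instead. The proximal point method for such a field has recently been studied by Chaipunya and Kohsaka [6].

In 2022, Salisu, Kumam and Sriwongsa [17] considered a family of monotone vector fields $A_j$ with resolvents $J^j_\mu$, and proposed the scheme

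$$v_{n+1}=\bigoplus_{j=0}^{m_n}\gamma_n^jJ_\mu^j(v_n),\qquad n\ge1. \tag{1.2}$$

Here $J^0_\mu$ is the identity, $m_n=m$ for a family of $m$ fields, and $m_n=n$ for a countable family. They work in a complete CAT(0) space and assume that the fields satisfy the surjectivity condition and have a common zero, and that $\liminf_n\gamma_n^j>0$ for each $j$. Their main result [17, Theorems 3.1 and 3.3] is that $\{v_n\}$ then Δ-converges to a common zero. The proof estimates the distances between successive partial combinations in (1.2). It also quotes five lemmas, which include the nonexpansiveness of resolvents, the demiclosedness principle and the Δ-compactness of bounded sequences.

A shorter proof can be assembled from other papers, although we have not seen it written out. It is the simplest earlier route known to us, and it has four parts.

**(a)** A resolvent $J$ is single-valued and satisfies

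$$2d^2(Jx,Jy)+d^2(x,Jx)+d^2(y,Jy)\le d^2(x,Jy)+d^2(y,Jx). \tag{1.3}$$

This is shown in [7, Proposition 3.4 and (4.1)] by comparing angles at both $Jx$ and $Jy$.

**(b)** Taking $y$ to be a common zero and averaging gives a descent estimate. Bërdëllima [4, proof of Theorem 2] does this for barycentric combinations.

**(c)** The asymptotic center of a bounded approximate fixed point sequence of $J$ is fixed by $J$, an idea that goes back to Edelstein [10]. One can derive nonexpansiveness from (1.3) and the four-point Cauchy–Schwarz inequality, and then argue as Leuştean, Nicolae and Sipoş do in [13, Theorem 3.5]. Alternatively, one can use Kohsaka's demiclosedness theorem for nonspreading mappings [12, Theorem 4.5].

**(d)** The convergence criterion for Fejér monotone sequences of Bačák, Searston and Sims [3, Proposition 3.3] finishes the proof.

We keep this outline, which is in essence Opial's [15], and we owe the averaging and the use of asymptotic centers to the works just cited. Our simplification is to replace all the resolvent theory in (a)–(c) by one inequality, Lemma 3.1, which needs only one angle comparison. Applied at a zero, it gives the descent estimate. Applied along a subsequence of the iterates, it shows that the asymptotic center is a zero. Part (d) then takes one line. The only geometric facts that we quote are (2.1) and (2.2) below, each of which is a form of the CAT(0) condition.

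Section 2 contains the definitions and a standard lemma on asymptotic centers, with its proof. The theorem is proved in Section 3. Section 4 gives applications and an example.

## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space, $E$ is a nonempty closed convex subset of $X$, and $\mathbb N=\{1,2,\dots\}$. We write $(1-t)y\oplus tz$ for the point of the segment $[y,z]$ at distance $t\,d(y,z)$ from $y$. For $u,y\ne w$, we write $\angle_w(u,y)$ for the Alexandrov angle between $[w,u]$ and $[w,y]$. For all $x,y,z\in X$, $t\in[0,1]$ and $u,y\neq w$, the CAT(0) condition gives

$$d^2(x,(1-t)y\oplus tz)\le(1-t)d^2(x,y)+t\,d^2(x,z)-t(1-t)d^2(y,z), \tag{2.1}$$

$$d^2(u,w)+d^2(w,y)\le d^2(u,y)+2\,d(u,w)\,d(w,y)\cos\angle_w(u,y). \tag{2.2}$$

The second inequality is the law of cosines, and says that an Alexandrov angle is at most the corresponding comparison angle. See [5, Chapter II.1] and [2, Chapter 1].

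For positive weights with sum $1$, convex combinations are defined recursively by

$$\bigoplus_{j=0}^k t_jx_j=(1-t_k)\Bigg(\bigoplus_{j=0}^{k-1}\frac{t_j}{1-t_k}x_j\Bigg)\oplus t_kx_k,$$

a combination of one point being that point. The combination lies in $E$ if all the $x_j$ do. Dropping the last term of (2.1) and inducting on $k$, we get

$$d^2\Bigg(\bigoplus_{j=0}^k t_jx_j,\;p\Bigg)\le\sum_{j=0}^k t_j\,d^2(x_j,p),\qquad p\in X. \tag{2.3}$$

The tangent space $T_uE$ at $u\in E$ consists of the vectors $t\tau_u^x$, where $t\ge0$ and $\tau_u^x$ is the unit direction of the geodesic from $u$ to $x\in E$. Such a vector is the zero vector $0_u$ if $t=0$ or $x=u$. Two nonzero vectors are identified if they have the same length $t$ and make angle zero. We put

$$L_u(t\tau_u^x,s\tau_u^y)=ts\cos\angle_u(x,y)$$

for nonzero vectors, and $L_u=0$ if either vector is zero. A vector field $A$ on $E$ assigns a subset $Au\subset T_uE$ to each $u\in E$.

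**Definition 2.1** ([7]). *A vector field $A$ on $E$ is monotone if*

$$L_u(\xi,\tau_u^w)+L_w(\phi,\tau_w^u)\le0\quad\text{whenever }\xi\in Au,\ \phi\in Aw.$$

*For $\mu>0$, its resolvent is given by*

$$J_\mu(x)=\{u\in E:\ \mu^{-1}d(u,x)\tau_u^x\in Au\},\qquad x\in E.$$

*The field satisfies the surjectivity condition $(S)$ if $J_\mu(x)\neq\emptyset$ for all $x\in E$ and $\mu>0$.*

Let $A^{-1}(\mathbf 0)=\{p\in E:0_p\in Ap\}$. Directly from the definition,

$$p\in A^{-1}(\mathbf 0)\iff p\in J_\mu(p). \tag{2.4}$$

**Definition 2.2.** *An asymptotic center of a bounded sequence $\{x_n\}$ is a minimizer over $X$ of its radius function*

$$r(y)=\limsup_{n\to\infty}d^2(x_n,y).$$

*The sequence Δ-converges to $c$ if $c$ is the unique asymptotic center of each of its subsequences.*

The following lemma is known (see [8], [9, Proposition 7] and [2, Proposition 2.2.17]). We include the usual argument so that the proof of the theorem is complete.

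**Lemma 2.3.** *A bounded sequence $\{x_n\}$ in $E$ has exactly one asymptotic center, and this center lies in $E$.*

*Proof.* Let $r$ be the radius function of any bounded sequence in $X$. Let $C\subset X$ be nonempty, closed and convex, and put $\rho=\inf_Cr$. Taking upper limits in (2.1) gives

$$t(1-t)\,d^2(y,z)\le(1-t)\big(r(y)-\rho\big)+t\big(r(z)-\rho\big),\qquad y,z\in C.$$

The case $t=1/2$ shows that a minimizing sequence in $C$ is Cauchy. Since $\sqrt r$ is $1$-Lipschitz, its limit $c\in C$ satisfies $r(c)=\rho$. Now put $y=c$, divide by $t$ and let $t\to0^+$. This yields

$$r(c)+d^2(c,z)\le r(z),\qquad z\in C. \tag{2.5}$$

With $C=X$, we obtain the unique asymptotic center $c$ of $\{x_n\}$.

Next apply (2.5) to the constant sequence $c,c,\dots$ with $C=E$. It gives $q\in E$ such that $d^2(c,q)+d^2(q,x_n)\le d^2(c,x_n)$ for all $n$. For the radius function $r$ of $\{x_n\}$, it follows that $d^2(c,q)+r(q)\le r(c)\le r(q)$. Hence $c=q\in E$. ∎

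## 3. Main results

**Lemma 3.1.** *Let $A$ be a monotone vector field on $E$, let $\mu>0$, and let $x,y\in E$. If $u\in J_\mu(x)$ and $w\in J_\mu(y)$, then*

$$d^2(u,w)+d^2(w,y)\le d^2(u,y)+2\,d(u,x)\,d(u,w). \tag{3.1}$$

*Proof.* The inequality is trivial if $w=u$ or $w=y$. Otherwise, apply monotonicity to $\mu^{-1}d(u,x)\tau_u^x\in Au$ and $\mu^{-1}d(w,y)\tau_w^y\in Aw$. Since a cosine is at least $-1$, we get

$$d(w,y)\cos\angle_w(u,y)\le-L_u\big(d(u,x)\tau_u^x,\tau_u^w\big)\le d(u,x).$$

Substituting this into (2.2) gives (3.1). ∎

The next theorem contains Theorems 3.1 and 3.3 of [17]. Resolvents of monotone fields are in fact single-valued. We allow any choice of their values, so that this fact is not needed.

**Theorem 3.2.** *Let either $I=\{1,\dots,m\}$ and $m_n=m$, or $I=\mathbb N$ and $m_n=n$. Let $A_j$, $j\in I$, be monotone vector fields on $E$ satisfying condition $(S)$, and suppose that $\Gamma:=\bigcap_{j\in I}A_j^{-1}(\mathbf 0)\ne\emptyset$. Fix $\mu>0$, and let $J_\mu^j$ be the resolvent of $A_j$. Starting from any $v_1\in E$, define*

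$$v_{n+1}=\bigoplus_{j=0}^{m_n}\gamma_n^ju_n^j,\qquad u_n^0=v_n,\qquad u_n^j\in J_\mu^j(v_n)\quad(1\le j\le m_n), \tag{3.2}$$

*where $\gamma_n^j\in(0,1)$, $\sum_{j=0}^{m_n}\gamma_n^j=1$, and $\liminf_{n\to\infty}\gamma_n^j>0$ for each $j\in I$. Then $\{v_n\}$ Δ-converges to a point of $\Gamma$.*

*Proof.* Let $p\in\Gamma$. By (2.4), we may apply (3.1) with $x=u=p$, $y=v_n$ and $w=u_n^j$. This gives

$$d^2(u_n^j,p)+d^2(u_n^j,v_n)\le d^2(v_n,p)$$

for $1\le j\le m_n$, and the same is trivially true for $j=0$. Averaging and using (2.3), we obtain

$$d^2(v_{n+1},p)+\sum_{j=0}^{m_n}\gamma_n^j\,d^2(u_n^j,v_n)\le d^2(v_n,p). \tag{3.3}$$

Hence $\{d(v_n,p)\}$ converges for every $p\in\Gamma$, the sequence $\{v_n\}$ is bounded, and the sum in (3.3) tends to $0$. By the assumption on the weights,

$$\lim_{n\to\infty}d(u_n^j,v_n)=0\qquad\text{for each }j\in I. \tag{3.4}$$

Now take any subsequence of $\{v_n\}$. Let $r'$ be its radius function, and let $c'\in E$ be its asymptotic center (Lemma 2.3). Fix $j\in I$, and use $(S)$ to choose $w\in J_\mu^j(c')$. For $n\geq j$, inequality (3.1) with $x=v_n$, $u=u_n^j$ and $y=c'$ reads

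$$d^2(u_n^j,w)+d^2(w,c')\le d^2(u_n^j,c')+2\,d(u_n^j,v_n)\,d(u_n^j,w).$$

Take upper limits along the subsequence. By (3.4) and boundedness, the last term tends to $0$, and $u_n^j$ can be replaced by $v_n$ in the other terms. Thus

$$r'(w)+d^2(w,c')\le r'(c').$$

Since $c'$ minimizes $r'$, we have $w=c'$, that is, $c'\in J_\mu^j(c')$. As $j$ was arbitrary, (2.4) gives $c'\in\Gamma$.

In particular, the center $c$ of the whole sequence lies in $\Gamma$. Let $r$ be the radius function of the whole sequence. It agrees with $r'$ on $\Gamma$, because $\{d(v_n,p)\}$ converges for $p\in\Gamma$. Therefore

$$r'(c)=r(c)\le r(c')=r'(c'),$$

and $c'=c$ by the uniqueness in Lemma 2.3. So every subsequence has the unique asymptotic center $c\in\Gamma$. ∎

We also recover Corollaries 3.2 and 3.5 of [17].

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, suppose that $E$ is compact. Then $\{v_n\}$ converges strongly to a point of $\Gamma$.*

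*Proof.* Some subsequence converges strongly. Its limit is its asymptotic center, and so equals the Δ-limit $c\in\Gamma$. The sequence $\{d(v_n,c)\}$ converges by (3.3), so its limit is $0$. ∎

**Remark 3.4.** Inequality (3.1) is not stronger than what was known. It follows from (1.3) and the triangle inequality $d(x,w)\le d(x,u)+d(u,w)$. Its advantage is that it can be proved directly and still suffices for both halves of the argument.

**Remark 3.5.** The proofs in [17] use $\liminf_n\gamma_n^0>0$, which Theorem 3.2 does not require. The step size may also vary: the theorem remains true if $u_n^j\in J^j_{\mu_n^j}(v_n)$, where $\mu_n^j>0$ and $\liminf_n\mu_n^j>0$ for each $j\in I$. Indeed, for $u\in J_\lambda(x)$ and $w\in J_\mu(y)$, the proof of Lemma 3.1 gives (3.1) with its last term multiplied by $\mu/\lambda$. This term still vanishes in the first application of the lemma. In the second, with $w\in J_1^j(c')$, it still tends to $0$.

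## 4. Applications and an example

### 4.1. Common minimizers

Let $g:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its subdifferential $\partial g$ is a monotone vector field on $X$ that satisfies $(S)$, and its resolvent is

$$\operatorname{prox}_{\mu g}(x)=\operatorname*{argmin}_{y\in X}\Big\{g(y)+\frac1{2\mu}d^2(x,y)\Big\};$$

see [7, Section 3.1]. The zeros of $\partial g$ are the minimizers of $g$. Theorem 3.2 therefore gives Corollaries 4.1 and 4.2 of [17] in the following form.

**Corollary 4.1.** *Let $I$, $m_n$, $\mu$ and $\gamma_n^j$ be as in Theorem 3.2. Let $g_j$, $j\in I$, be proper convex lower semicontinuous functions on $X$ with a common minimizer. Then the sequence (3.2), with $v_1\in X$ and $u_n^j=\operatorname{prox}_{\mu g_j}(v_n)$ for $j\geq1$, Δ-converges to a common minimizer.*

### 4.2. Means and medians

Let $a_1,\dots,a_k\in X$, let $\alpha_1,\dots,\alpha_k$ be positive weights with sum $1$, and put $g(x)=\sum_i\alpha_id^q(x,a_i)$ with $q\in\{1,2\}$. This function is convex and continuous, and it attains its minimum [1]. Its minimizer is the Fréchet mean when $q=2$, and its minimizers are the geometric medians when $q=1$. The case $m=1$ of Corollary 4.1 gives the next result.

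**Corollary 4.2.** *Let $\mu>0$ and $\gamma_n\in(0,1)$ with $\limsup_n\gamma_n<1$. For any $v_1\in X$, the sequence*

$$v_{n+1}=\gamma_nv_n\oplus(1-\gamma_n)\operatorname{prox}_{\mu g}(v_n)$$

*Δ-converges to the Fréchet mean if $q=2$, and to a geometric median if $q=1$.*

### 4.3. An example

The condition on the weights of the resolvents cannot simply be omitted. Take $X=\mathbb R$, $g(x)=x^2$, $\mu=1/2$, $v_1=1$ and $\gamma_n=1-2^{-n}$ in the scheme of Corollary 4.2. Then $\operatorname{prox}_{\mu g}(x)=x/2$, so $v_{n+1}=(1-2^{-n-1})v_n$. Consequently

$$v_n\ge1-\sum_{i\ge1}2^{-i-1}=\frac12$$

for all $n$, while the only minimizer of $g$ is $0$. In particular, the hypothesis $\liminf_n\gamma_n>0$ stated in [17, Corollary 4.3] is not sufficient by itself.

## 5. Conclusions

We have proved the Δ-convergence theorem of Salisu, Kumam and Sriwongsa [17], for finite and countable families at once, from inequality (3.1) and the basic lemma on asymptotic centers. Under the same assumptions of monotonicity, surjectivity and existence of a common zero, the argument also dispenses with the lower bound on the weight of the identity. It further allows variable step sizes with a positive lower limit for each field.
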